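# Universality of Algebraic Connectivity Maximization with Application to the Limits of Distributed Port Gain Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of the algebraic connectivity of a network in which every node divides one unit of gain among its ports, and show that it is as hard as general semidefinite programming (SDP). A bounded SDP with an $n\times n$ matrix variable and $s$ bits of data is converted into an unweighted graph with $O(\nu\log\nu)$ nodes, where $\nu=n+\sqrt s$. The optimal value of the graph decides whether the SDP is solvable, and if so, a linear map takes the optimal gains onto its solution set. The number of nodes is optimal up to the logarithm, and errors change only polynomially. The same graph serves for Fiedler's absolute algebraic connectivity and for the fastest mixing Markov chain. Consequently, the exact problem is equivalent to semidefinite feasibility, and the high-accuracy problem has the same running time exponent as general SDP. We also show that the optimal gains cannot in general be described by small matrix inequalities, and that the projected primal-dual flow can stall for a doubly exponential time as its smoothing parameter tends to zero.

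## 1. Introduction

The algebraic connectivity of a graph is concave in the edge weights, and its maximization under linear budgets is an SDP. This SDP looks very special, since its only input is a graph, and much work has gone into exploiting its structure. Fiedler (1990) solves the problem with one total budget on trees. Boyd et al. (2004) study the related fastest mixing Markov chain, and Boyd et al. (2009) simplify it using symmetry. Sun et al. (2006) and Göring et al. (2008) interpret the dual as an embedding problem, and the latter relate optimal embeddings to separators.

Distributed methods are given by Simonetto et al. (2013) and Kempton et al. (2015), among others. Our starting point is Zhang et al. (2018), where $N$ identical base stations each try to compute their own optimal port gains. The authors smooth the SDP, bound the resulting loss in value, and apply a projected primal-dual flow. Their stations exchange $N\times N$ matrices, which they attribute to the difficulty of splitting the problem into small pieces. This leaves a basic question: is the port gain problem any easier than a general SDP?

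For linear programming, such questions have been answered by universality theorems. Itai (1978) reduces linear programming to two-commodity flow, and Ding et al. (2022) do so in nearly linear time. De Loera and Onn (2006) and Průša and Werner (2015) give theorems of this kind for transportation polytopes and local marginal polytopes. For algebraic connectivity, Mosk-Aoyama (2008) proves that choosing a given number of edges to add is NP-hard, but this says nothing about the convex problem. We know of no earlier reduction of general SDP to the convex problem, even one of polynomial size.

Our main result, Theorem 7, is such a reduction of nearly linear size. A network of $N$ identical stations can encode any bounded SDP with a matrix of order about $N/\log N$ and about $N^2/\log^2N$ bits of data. The data determine only which channels are absent. Section 5 derives the consequences for exact computation, fast algorithms, decomposition and the primal-dual flow.

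Several ingredients are borrowed. Routing a computation through a permutation network is standard in proof checking (Polishchuk and Spielman, 1994), and a single permutation expresses all copy constraints in Gabizon et al. (2019). Reading missing edges as prescribed inner products goes back to Kotlov et al. (1997), and signs are represented by double covers as in Bilu and Linial (2006). The new steps are to run the computation on the inner products of few vectors, and to enforce all linear relations among these vectors using only a graph with unit budgets.

## 2. Preliminaries and Notations

We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-one vector, $J=\mathbf 1\mathbf 1^T$, and $\mathbb I$ for an indicator. The cone of positive semidefinite matrices of order $n$ is $\mathcal S^n_+$. For symmetric matrices $\langle A,A'\rangle=\operatorname{tr}(AA')$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The comparison matrix $\operatorname{cmp}(Q)$ has the same diagonal as $Q$ and off-diagonal entries $-|Q_{ab}|$. An equation or inequality holds *within* $\epsilon$ if its violation has norm at most $\epsilon$. All implied constants are absolute.

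**Lemma 1** (Beneš, 1965; Waksman, 1968). *Every permutation of $\{0,1\}^r$ is a product of $2r-1$ permutations, the $t$-th of which changes no bit other than bit $\min\{t,2r-t\}$. The factors can be found in time $2^rr^{O(1)}$.*

Fix $h=2^{13}$ and $B=[6]^{6h}$, and let $\rho$ be the Hamming distance on $B$. Let $T_j$ be the symmetric stochastic matrix that moves a point of $B$ to a uniformly random point at distance $j$.

**Lemma 2.** *There is an orthogonal decomposition $\mathbb R^B=\bigoplus_{t=0}^{6h}V_t$, with $V_0$ the constants, such that $T_j$ acts on $V_t$ as a scalar $\kappa_j(t)$. For $0\le j\le2h$ and $t\ge1$,*
$$|\kappa_j(t)|\le\kappa_j(1)=1-\frac{j}{5h}.$$

**Proof.** Let $V_t$ be spanned by the products $\prod_{i\in I}\chi_i(g_i)$, where $|I|=t$ and each $\chi_i$ has mean zero on $[6]$. The average of $\chi_i$ over the values different from $g_i$ is $-\chi_i(g_i)/5$. Hence $\kappa_j(t)=\mathbb E(-1/5)^{|I\cap I'|}$, where $I'$ is a random set of $j$ coordinates.

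Put $\alpha=j/(6h)\le1/3$. Then $\kappa_j(1)=1-6\alpha/5$. For $t\ge2$, the set $I'$ meets $I$ with probability at least $2\alpha-\alpha^2\ge5\alpha/3$. Therefore $|\kappa_j(t)|\le1-\frac45\cdot\frac{5\alpha}3\le\kappa_j(1)$. ∎

## 3. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N$ nodes, and let $\mathcal E(i)$ be the set of edges (channels) at node $i$. For $k=\{i,j\}$ put $E_k=(e_i-e_j)(e_i-e_j)^T$. Channel gains $w\ge0$ define the Laplacian $L_w=\sum_kw_kE_k$, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. The port gain problem of Zhang et al. (2018) is
$$\max\ \lambda_2(L_w)\quad\text{s.t.}\quad w_k=w_k^{(i)}+w_k^{(j)}\ \ (k=\{i,j\}),\quad \sum_{k\in\mathcal E(i)}w_k^{(i)}=1,\quad w_k^{(i)}\ge0. \tag{P$_C$}$$
We also treat Fiedler's problem
$$\max\ \lambda_2(L_w)\quad\text{s.t.}\quad \sum_kw_k=N,\quad w\ge0, \tag{P$_F$}$$
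and the fastest mixing Markov chain problem
$$\max\ \min\{\lambda_2(L_w),\,4-\lambda_N(L_w)\}\quad\text{s.t.}\quad\sum_{k\in\mathcal E(i)}w_k\le2,\quad w\ge0. \tag{P$_R$}$$
The last objective is twice the absolute spectral gap of the chain $I-L_w/2$.

All three feasible sets lie in $\mathcal W=\{w\ge0:\sum_kw_k\le N\}$. Call $w\ge0$ *balanced* if $\sum_{k\in\mathcal E(i)}w_k=2$ for every $i$. A balanced $w$ is feasible for all three problems, with $w_k^{(i)}=w_k/2$ in the first.

The general problem is to find $X\in\mathcal S^n_+$ and $x\in\mathbb R^p_+$, where $n\ge1$ and $p\ge0$, such that
$$\operatorname{tr}X+\mathbf 1^Tx=1,\qquad\langle A_i,X\rangle+a_i^Tx=b_i\quad\text{for all }i. \tag{S}$$
The coefficients are dyadic rationals in $[-1,1]$. Denote the solution set by $S$. By adding a slack variable and scaling, one sees that every compact set defined by rational linear matrix inequalities is affinely isomorphic to such an $S$.

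Let $s$ be the total length of the nonzero coefficients, including those of the trace equation. A number with $j$ digits after the binary point has length $j+1$. Put $\nu=n+\sqrt s$.

We use two notions of approximation.

- An *$\epsilon$-solution* has $X\succeq-\epsilon I$ and $x\ge-\epsilon\mathbf 1$, and satisfies all equations within $\epsilon$.
- An *$\epsilon$-candidate* has $X\succeq0$ and $x\ge0$, satisfies the trace equation exactly, and satisfies the other equations within $\epsilon$.

For $\epsilon=0$, both mean membership in $S$.

## 4. Reducing SDP to Port Gain Allocation

The reduction has four steps. In each of Propositions 3–6, part (a) carries a candidate toward the network and part (b) carries an approximate solution back.

### 4.1 From the SDP to an Array

Put $\delta=2^{-12}$ and $n'=n+1$. Let $\theta$ be the largest power of two with $7\nu^4\theta\le\delta$, and let $m$ be the least power of two with $m\ge8\nu$.

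For each equation of (S), $\theta$ times its residual is a sum of at most $s$ terms. Each term is $\pm2^{-j}$ times one of the quantities $\theta X_{ab}$, $\theta x_a$ and $\theta$. Compute the terms using one chain of halvings per coefficient, and accumulate them one at a time, starting from $0=\theta-\theta$. This takes at most $2s$ operations in total. Another $O(\log\nu)$ halvings compute $\theta$ from $\delta$. Every operation can be written as a statement that one quantity is the sum of two quantities.

We store the computation in an $m\times m$ array $Z$. Its upper left $n'\times n'$ corner $Z^\circ$ holds $\operatorname{diag}(\theta X,\delta)$, and $p$ further cells in the first $m/4$ rows hold $\theta x$. Every operation receives its own triple of cells
$$(i+m/4,j),\quad(i+m/2,j),\quad(i+3m/4,j),\qquad i\le m/4,$$
with the sum in the first. Let $\psi$ be a permutation of the cells that cycles through the occurrences of each quantity and fixes unused cells. Consider the conditions

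- **(A1)** $Z^\circ\in\mathcal S_+^{n'}$ and $Z_{n'n'}=\delta$;
- **(A2)** $Z_{i+m/4,j}=Z_{i+m/2,j}+Z_{i+3m/4,j}$ for all $i\le m/4$ and $j\le m$;
- **(A3)** the $p$ cells for $\theta x$ are nonnegative, and one designated cell for each residual is zero;
- **(A4)** $Z\circ\psi=Z$.

The cone condition in (A1) holds within $\epsilon$ if $Z^\circ$ is entrywise within $\epsilon$ of a matrix in $\mathcal S_+^{n'}$. Let $\pi_0(Z)=(X,x)$ be obtained by reading the cells for $\theta X$ and $\theta x$, dividing by $\theta$, and symmetrizing $X$.

**Proposition 3.** *(a) Every $\epsilon$-candidate equals $\pi_0(Z)$ for an array that satisfies (A1), (A2) and (A4) exactly and (A3) within $\epsilon$, and has $\|Z\|_F\le6\delta$ and $\operatorname{tr}Z^\circ\le2\delta$.*

*(b) If $Z$ satisfies (A1)–(A4) within $\epsilon$, then $\pi_0(Z)$ is a $\nu^{O(1)}\epsilon$-solution.*

**Proof.** (a) Fill in the computation and put zeros elsewhere. The cell $(n',n')$ and the triples that compute $\theta$ have total absolute value at most $5\delta$. There are at most $n^2+p+6s\le7\nu^2$ other nonzero cells, each of absolute value at most $s\theta\le\nu^2\theta$. Hence $\|Z\|_F\le\sum|Z_{ij}|\le6\delta$. The other claims hold by construction.

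(b) By (A4), the occurrences of each quantity agree within $m^2\epsilon$. So each of the $O(\nu^2)$ operations is performed with error $O(m^2\epsilon)$. Each such error enters a computed residual with a coefficient of size $O(s)$. Now use (A3) and $\theta^{-1}=O(\nu^4)$. Symmetrizing $X$ does not change the residuals, and the cone conditions follow from (A1) and (A3). ∎

### 4.2 From the Array to Vectors

A *move* with parameters $(\phi,\Omega)$, where $\phi$ is a permutation of $[m]$ and $\Omega\subseteq[m]^2$, sends $Z$ to the array $Z'$ with
$$Z'_{ji}=\begin{cases}Z_{\phi(i)j},&(i,j)\in\Omega,\\ Z_{ij},&(i,j)\notin\Omega.\end{cases}$$
For $\Omega=\emptyset$ this is transposition.

Apply Lemma 1 to $\psi$, with $r=2\log_2m$. A factor acting on a row bit is a move followed by a transposition, where $\phi$ flips that bit. A factor acting on a column bit is a transposition followed by such a move. Thus $Z\mapsto Z\circ\psi$ is a composition of $q=4r-2$ moves $(\phi_l,\Omega_l)$, $l=1,\dots,q$. Each of these moves only rearranges the entries, and the $\phi_l$ depend only on $m$.

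Introduce unknown *basic vectors* $f_{l,i}$ for $l\in\mathbb Z_q$ and $i\in[m]$, $y_i$ and $\bar y_i$ for $i\in[n']$, and $z_1,z_2$. The dimension is unrestricted. Define the arrays
$$Z^l_{ij}=\langle f_{l,i},f_{l+1,j}\rangle .$$

A *test* consists of two lists $(\alpha_i)$ and $(\beta_j)$ of new unknown vectors, called its *probes*, and conditions on their inner products. Each probe belongs to only one test and is tied to the basic vectors by one linear relation. The tests are listed below. There is one test T1 and one test T2 for every $l$. In T3 we take $i\le m/4$, and in T5–T7 we take $i,j\le n'$.

| Test | $\alpha_i$ | $\beta_j$ | Condition on $\langle\alpha_i,\beta_j\rangle$ |
|---|---|---|---|
| T1 | $f_{l+1,i}-f_{l-1,\phi_l(i)}$ | $f_{l,j}$ | zero on $\Omega_l$ |
| T2 | $f_{l+1,i}-f_{l-1,i}$ | $f_{l,j}$ | zero outside $\Omega_l$ |
| T3 | $f_{0,i+m/4}-f_{0,i+m/2}-f_{0,i+3m/4}$ | $f_{1,j}$ | zero |
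| T4 | $f_{0,i}$ | $f_{1,j}$ | as in (A3) |
| T5 | $f_{0,i}-y_i$ | $f_{1,j}$ | zero |
| T6 | $\bar y_i+y_i$ | $f_{1,j}-y_j$ | zero |
| T7 | $\bar y_i$ | $f_{1,j}-y_j$ | zero |

We add the relations $z_1=z_2$ and $z_1=64y_{n'}$, and the normalization $\langle z_1,z_2\rangle=1$.

List all basic vectors and probes as $z_1,\dots,z_d$, so that $d=O(m\log m)$. Writing each orthogonality condition as two inequalities, we obtain a system of the form

- **(V1)** $\sum_aC_{ta}z_a=0$ for every row $t$ of an integer matrix $C$;
- **(V2)** $\xi\langle z_a,z_b\rangle\ge0$ for all $(a,b,\xi)\in\mathcal M$;
- **(V3)** $\langle z_1,z_2\rangle=1$.

In every triple of $\mathcal M$, $\xi=\pm1$ and $a,b$ are distinct probes of one test. Each basic vector occurs in the definitions of at most 11 probes. Hence every column of $C$ has squared norm at most $64^2+11<h-3$.

**Proposition 4.** *(a) For an array $Z$ as in Proposition 3(a), there are vectors of norm at most one with $Z^0=Z$ that satisfy (V1) and (V3) exactly and (V2) within $\epsilon$. Moreover, the Gram matrix $Q_T$ of the probes of each test $T$ satisfies $\operatorname{cmp}(Q_T)\succeq0$.*

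*(b) If vectors of norm at most $K$, where $K\ge1$, satisfy (V1)–(V3) within $\epsilon$, then $Z^0$ satisfies (A1)–(A4) within $O(qK\epsilon)$.*

**Proof.** We begin with (b), first for $\epsilon=0$. Tests T1 and T2 say that move $l$ sends $Z^{l-1}$ to $Z^l$. Since $Z^q=Z^0$, this gives (A4). Tests T3 and T4 give (A2) and (A3). Tests T5–T7 give
$$Z^0_{ij}=\langle y_i,f_{1,j}\rangle=\langle y_i,y_j\rangle\qquad(i,j\le n').$$
Also $\|y_{n'}\|^2=2^{-12}\langle z_1,z_2\rangle=\delta$, so (A1) holds. For $\epsilon>0$, each identity used has error $O(K\epsilon)$, and the errors of the $q$ moves add.

(a) Starting from $Z^0=Z$, obtain $Z^1,\dots,Z^q$ by the moves. Then $Z^q=Z$ by (A4). Choose vectors $y_i$ with Gram matrix $Z^\circ$, and orthonormal vectors $e_{l,i},\bar e_i$ orthogonal to all of them. Put $\bar y_i=\bar e_i/2$ and
$$f_{l,i}=\tfrac12e_{l,i}+2\sum_jZ^l_{ij}e_{l+1,j}+\mathbb I_{l=1,\,i\le n'}\,y_i .$$
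Define the remaining vectors by (V1). Since $q\ge3$, we have $\langle f_{l,i},f_{l+1,j}\rangle=Z^l_{ij}$. Consequently (V3) and all tests hold exactly, except that T4 holds within $\epsilon$.

The *main part* of a probe is what remains when all $Z^l$ and $y_i$ are replaced by zero. Within one test, the main parts are mutually orthogonal and have squared norms in $[1/4,3/4]$. The matrix whose columns are the remainders is a sum of at most four matrices, each of Frobenius norm at most $12\delta+\sqrt{2\delta}<1/32$. So $Q_T$ differs from the diagonal Gram matrix of the main parts, in Frobenius norm, by at most
$$2\cdot\frac{\sqrt3}2\cdot\frac18+\frac1{64}<\frac14.$$
The same bound holds for $\operatorname{cmp}(Q_T)$, since changing signs of entries preserves this norm. Hence $\operatorname{cmp}(Q_T)\succeq0$ and all probes have norm at most one. The basic vectors have norm at most one by their definitions. ∎

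### 4.3 From Vectors to Forbidden Pairs

Put $U=[d]\times\{\pm1\}^2$ and $D=|U|=4d$. We write $u=(a,\sigma,\tau)$ and $v=(b,\sigma',\tau')$. The *forbidden pairs* are
$$\{(a,1,\tau),(b,1,\xi\tau)\},\qquad\tau=\pm1,\quad(a,b,\xi)\in\mathcal M\cup\{(1,2,1)\}.$$
Let $\mu_a=h-[C^TC]_{aa}-1-\mathbb I_{a=1}\ge1$, and define
$$Y_{uv}=\tau\tau'[C^TC]_{ab}+\mathbb I_{a=b}\big(1+\mathbb I_{a=1}\sigma\sigma'+\mu_a\sigma\sigma'\tau\tau'\big).$$
This integer matrix is a sum of positive semidefinite matrices, and
$$Y\succeq0,\qquad Y_{uu}=h,\qquad Y\mathbf 1=4\cdot\mathbf 1. \tag{1}$$

For a symmetric matrix $M$ indexed by $U$, consider the conditions

- **(M1)** $M\succeq0$, $M\mathbf 1=0$, and $M_{uv}\le1$ for $u\ne v$;
- **(M2)** $M_{uv}=1$ on forbidden pairs.

Define the $d\times d$ matrix
$$Q(M)_{ab}=\frac1{16}\sum_{\sigma,\tau,\sigma',\tau'}\tau\tau'M_{(a,\sigma,\tau),(b,\sigma',\tau')}.$$

**Proposition 5.** *(a) The Gram matrix of the vectors in Proposition 4(a) equals $Q(M)$ for a matrix $M$ that satisfies (M1) exactly and (M2) within $2\epsilon$, and has $\langle M,Y\rangle=0$ and $M_{uu}\le3$.*

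*(b) Suppose $M$ satisfies (M1) and (M2), $\langle M,Y\rangle\le\epsilon^2$, and $M_{uu}\le K^2$ for all $u$, where $K\ge1$. Then $Q(M)$ is the Gram matrix of vectors of norm at most $K$ that satisfy (V1)–(V3) within $K\epsilon$.*

**Proof.** Any $M\succeq0$ is the Gram matrix of vectors $\zeta_u$, and these can be written uniquely as
$$\zeta_{a,\sigma,\tau}=o_a+\sigma r_a+\tau z_a+\sigma\tau o'_a.$$
Then $Q(M)$ is the Gram matrix of the $z_a$, and
$$\frac{\langle M,Y\rangle}{16}=\sum_t\Big\|\sum_aC_{ta}z_a\Big\|^2+\|r_1\|^2+\sum_a\big(\|o_a\|^2+\mu_a\|o_a'\|^2\big). \tag{2}$$

(a) Let $Q$ be the given Gram matrix. Let $R\succeq0$ be block diagonal, with the block $J+\operatorname{cmp}(Q_T)$ for each test $T$ and zero rows for the basic vectors. Put
$$M_{uv}=\sigma\sigma'R_{ab}+\tau\tau'Q_{ab}.$$
Then $M\succeq0$, $M\mathbf 1=0$ and $M_{uu}\le3$. Here $o_a=o_a'=0$ and $r_1=0$, so (2) gives $\langle M,Y\rangle=0$.

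For $a\ne b$, the entry $R_{ab}$ is either $0$ or $1-|Q_{ab}|\ge0$, so $M_{uv}\le1$. For $a=b$ and $u\ne v$, we have $M_{uv}\le|R_{aa}-Q_{aa}|\le1$. On a forbidden pair coming from $\mathcal M$,
$$M_{uv}=1-|Q_{ab}|+\xi Q_{ab}\ge1-2\epsilon.$$
On the other two forbidden pairs, $M_{uv}=Q_{12}=1$.

(b) By (2), the vectors $o_a,o_a',r_1$ and the residuals of (V1) have norm at most $\epsilon/4$. Put $\tilde z_a=z_a+o_a'=(\zeta_{a,1,1}-\zeta_{a,1,-1})/2$. The vectors $z_a$, $\tilde z_a$ and $o_a+r_a$ are signed averages of the $\zeta_u$, so their norms are at most $K$. Hence $\langle\tilde z_a,\tilde z_b\rangle$ and $\langle z_a,z_b\rangle$ differ by at most $K\epsilon/2$.

For $(a,b,\xi)\in\mathcal M$, conditions (M1) and (M2) give
$$4\xi\langle\tilde z_a,\tilde z_b\rangle=\sum_\tau\big(M_{(a,1,\tau),(b,1,\xi\tau)}-M_{(a,1,\tau),(b,1,-\xi\tau)}\big)\ge0.$$
Thus (V2) holds within $K\epsilon$. Averaging (M2) over the two pairs that come from $(1,2,1)$ gives
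$$1=\langle o_1+r_1,o_2+r_2\rangle+\langle\tilde z_1,\tilde z_2\rangle .$$
The first term has absolute value at most $K\epsilon/2$, so (V3) holds within $K\epsilon$. ∎

### 4.4 From Forbidden Pairs to a Network

A missing channel will enforce (M2). It remains to enforce $\langle M,Y\rangle=0$, although the budgets give us no coefficients in which to store $Y$. We store it in Hamming distances, chosen so that all edges have the same length in a dual embedding.

Let $\mathcal V=U\times B$, so that $N=D|B|$. Call $\{u\}\times B$ the *fibre* of $u$. Join $(u,g)$ and $(v,g')$ exactly when
$$\{u,v\}\text{ is not forbidden}\quad\text{and}\quad\rho(g,g')=h+Y_{uv}. \tag{3}$$
By (1), $0\le h+Y_{uv}\le2h$. Within a fibre, the rule joins points at distance $2h$, so every fibre is connected by Lemma 2. A fibre with $\sigma=-1$ is joined to every other fibre. Hence the graph $\mathcal G$ is connected.

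Put
$$\gamma=6h-\frac4D,\qquad\lambda_0=\frac{4h}\gamma\in\Big(\frac23,\frac45\Big).$$
For $u\ne v$, let $w(u,v)$ be the total gain between the two fibres. Let $M(w)$ be the symmetric matrix with zero row sums and off-diagonal entries
$$M(w)_{uv}=1-\frac D{\lambda_0|B|}\,w(u,v).$$

**Proposition 6.** *(a) For $M$ as in Proposition 5(a), there is a balanced $w$ with $\lambda_2(L_w)\ge\lambda_0-4\epsilon$ and $M(w)_{uv}=M_{uv}$ on all pairs $u\ne v$ that are not forbidden. If $\epsilon=0$, then also $\lambda_N(L_w)\le4-\lambda_0$.*

*(b) Every $w\in\mathcal W$ has $\lambda:=\lambda_2(L_w)\le\lambda_0$. If $\lambda\ge\lambda_0-\eta$ with $0\le\eta\le1/3$, then $M'=M(\lambda_0w/\lambda)$ satisfies (M1) and (M2), and*
$$\langle M',Y\rangle\le3\gamma D^2\eta,\qquad\operatorname{tr}M'\le6D^2.$$

**Proof.** (a) Put
$$W=2I-\frac{\lambda_0}D(M+DI-J).$$
Its off-diagonal entries $\lambda_0(1-M_{uv})/D$ are nonnegative, its diagonal entries are at least $2-2\lambda_0>0$, and its rows sum to $2$. Let $\widehat W$ be the $N\times N$ matrix whose $(u,v)$ block is $W_{uv}T_{h+Y_{uv}}$. It is symmetric and nonnegative, with zero diagonal and row sums $2$. By Lemma 2, it acts on $\mathbb R^U\otimes V_t$ as $W^{(t)}\otimes I$, where
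$$W^{(t)}_{uv}=W_{uv}\,\kappa_{h+Y_{uv}}(t).$$

For $t=0$, the matrix $2I-W=\lambda_0(I-J/D)+\lambda_0M/D$ is a Laplacian with degrees at most $2\lambda_0$. Its eigenvalues on $\mathbf 1^\perp$ therefore lie in $[\lambda_0,4\lambda_0]\subseteq[\lambda_0,4-\lambda_0]$.

For $t\ge1$, note that $MY=0$, since $M,Y\succeq0$ and $\langle M,Y\rangle=0$. By (1),
$$[WY]_{uu}=2h-\lambda_0(h-4/D)=5h\lambda_0-2h.$$
Lemma 2 now gives
$$\sum_v|W^{(t)}_{uv}|\le\sum_vW_{uv}\Big(1-\frac{h+Y_{uv}}{5h}\Big)=2-\frac{2h+[WY]_{uu}}{5h}=2-\lambda_0.$$
So all eigenvalues of the Laplacian $2I-\widehat W$ on $\mathbf 1^\perp$ lie in $[\lambda_0,4-\lambda_0]$.

If $\epsilon=0$, then $W$ vanishes on forbidden pairs, and the entries of $\widehat W$ are balanced gains on $\mathcal G$. If $\epsilon>0$, the entries of $W$ on forbidden pairs are at most $2\epsilon/D$. Move each of them to the diagonal of its row before forming $\widehat W$. This subtracts a Laplacian of norm at most $4\epsilon$ from $2I-\widehat W$ and adds another Laplacian, so $\lambda_2$ drops by at most $4\epsilon$. In both cases $w(u,v)=|B|W_{uv}$ on the pairs that are not forbidden, as required.

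(b) Let $\Gamma$ be the matrix indexed by $B$ with entries
$$\Gamma_{gg'}=5h-\rho(g,g')=\sum_{i=1}^{6h}\big(\mathbb I_{g_i=g_i'}-\tfrac16\big),$$
and put
$$\Phi=\Big(Y-\frac4DJ\Big)\otimes J+J\otimes\Gamma.$$
Both summands are positive semidefinite and annihilate $\mathbf 1$. The diagonal entries of $\Phi$ equal $\gamma$. By (3), its entries on edges equal $\gamma-2h$. Hence $\langle E_k,\Phi\rangle=4h$ for every edge $k$.

The matrix $\Lambda=L_w-\lambda(I-J/N)$ is positive semidefinite, so
$$0\le\langle\Lambda,\Phi\rangle=4h\sum_kw_k-\lambda N\gamma\le N\gamma(\lambda_0-\lambda). \tag{4}$$
This proves $\lambda\le\lambda_0$.

Now suppose $\lambda\ge\lambda_0-\eta$, so that $\lambda\ge1/3$. Let $F$ be the $N\times D$ matrix whose columns are the indicators of the fibres. Comparing off-diagonal entries and row sums shows that
$$M'=\frac D{\lambda|B|}F^T\Lambda F\succeq0.$$
The remaining conditions in (M1) and (M2) hold because $w(u,v)\ge0$, with equality on forbidden pairs. Since $\Lambda\mathbf 1=0$, (4) gives
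$$\langle M',Y\rangle=\frac D{\lambda|B|}\langle\Lambda,Y\otimes J\rangle\le\frac D{\lambda|B|}\langle\Lambda,\Phi\rangle\le3\gamma D^2\eta.$$
Finally, $\operatorname{tr}M'=-\sum_{u\ne v}M'_{uv}\le2ND/(\lambda|B|)\le6D^2$. ∎

### 4.5 Problem Equivalence

**Theorem 7.** *Given (S), one can construct in time $\nu^2\operatorname{polylog}\nu$ a connected simple graph with $N=O(\nu\log\nu)$ nodes, a rational number $\lambda_0$, and a linear map $\pi$, such that the following hold for each of (P$_C$), (P$_F$) and (P$_R$).*

1. *The optimal value is at most $\lambda_0$, with equality if and only if $S\ne\emptyset$.*
2. *If $S\ne\emptyset$, then $\pi$ maps the set of optimal gains onto $S$.*
3. *If $w$ is feasible and has objective value at least $\lambda_0-\eta$, where $0\le\eta\le1/3$, then $\pi(w)$ is an $N^{O(1)}\sqrt\eta$-solution of (S).*
4. *Every $\epsilon$-candidate equals $\pi(w)$ for a balanced $w$ with $\lambda_2(L_w)\ge\lambda_0-4\epsilon$.*

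*Each coordinate of $\pi$ involves $O(1)$ channels, with coefficients of size $N^{O(1)}$. The objects $N$, $\lambda_0$ and $\pi$ depend only on $n$, $p$ and $s$.*

**Proof.** Take the graph (3). It has $N=4d|B|=O(\nu\log\nu)$ nodes, and the time bound follows from Lemma 1 and the sparsity of $C$.

Define $\pi(w)=\pi_0(Z)$, where $Z_{ij}$ is the entry of $Q(M(w))$ indexed by the basic vectors $f_{0,i}$ and $f_{1,j}$. This entry uses 16 off-diagonal entries of $M(w)$, none on a forbidden pair, and their constant terms cancel. So $\pi$ is linear and has the stated form. The coefficients of (S) affect only the forbidden pairs.

Parts (a) of Propositions 3–6, applied in order, prove statement 4.

For statement 3, note that $w\in\mathcal W$ and that each objective is at most $\lambda=\lambda_2(L_w)$. Apply parts (b) in reverse order, with $K=\sqrt6D$. They show that $\pi(\lambda_0w/\lambda)$ is an $N^{O(1)}\sqrt\eta$-solution. Since $|b_i|\le1$, multiplying it by $\lambda/\lambda_0\in[1-3\eta/2,1]$ increases the error by at most $3\eta/2$.

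The optimal values are at most $\lambda_0$ by Proposition 6(b). By parts (a) with $\epsilon=0$, every point of $S$ is the image of a balanced $w$ with value $\lambda_0$ in all three problems. Conversely, the optimal values are attained by compactness, and statement 3 with $\eta=0$ maps every feasible $w$ of value $\lambda_0$ into $S$. This proves statements 1 and 2. ∎

The number of nodes is optimal up to the logarithm. The scalar systems $X+x=1$, $X=b$ have $2^{\Omega(s)}$ different solution sets, while there are only $2^{O(N^2)}$ graphs. So a map $\pi$ that does not depend on the coefficients requires $N=\Omega(\sqrt s)$. The proof of Corollary 10 below shows that $N\ge n$ is also necessary.

## 5. Limits of Distributed Algebraic Connectivity Maximization

In this section, $\lambda^*$ denotes the optimal value of (P$_C$). The first two results apply even to a central computer that knows the whole network.

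### 5.1 Exact and High-Accuracy Solutions

The semidefinite feasibility problem (SDFP) asks whether a rational system $\langle A_i,X\rangle=b_i$, $X\succeq0$, has a solution. We know of no polynomial-time algorithm for it in the bit model. It is at least as hard as comparing two numbers given by arithmetic circuits (Tarasov and Vyalyi, 2008). We use two known facts.

- A solvable instance has a solution with $\operatorname{tr}X\le2^{2^r}$, where $r$ is a fixed polynomial in the input length (Porkolab and Khachiyan, 1997).
- From any instance, one can construct in polynomial time another that is solvable exactly when the first is not (Ramana, 1997).

**Corollary 8.** *The following hold for each of (P$_C$), (P$_F$) and (P$_R$).*

*(a) Deciding whether the optimal value on a given graph is at least a given rational number is equivalent to SDFP under polynomial-time many-one reductions.*

*(b) For some constant $c$, SDFP reduces in polynomial time to finding a rational vector within distance $N^{-c}$ of the set of optimal gains.*

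**Proof.** (a) Each of the three decision problems is an instance of SDFP of polynomial size. Conversely, given an instance of SDFP, consider
$$X\succeq0,\quad\operatorname{tr}X\le1,\quad\langle A_i,X\rangle=t_rb_i,\quad t_0=\tfrac12,\quad t_j\le1,\quad\begin{pmatrix}1&t_{j-1}\\t_{j-1}&t_j\end{pmatrix}\succeq0\quad(j\in[r]).$$
The conditions on the $t_j$ allow exactly the values $t_r\in[2^{-2^r},1]$. By the first fact, this system is solvable if and only if the original one is. All its variables are bounded by one. Placing the blocks on the diagonal of one matrix, adding slacks and scaling brings it to the form (S). Now apply Theorem 7(1).

(b) Bring the instance and its complement from the second fact to the form (S). Multiply all right-hand sides of the first system by a new variable $t\ge0$, and those of the second by $t'\ge0$. Add the equation $t+t'=1/2$. The total trace, including $t$ and $t'$, is then one, so the combined system has the form (S). It is always solvable. Every solution has $t=1/2$ if the original instance is solvable, and $t=0$ otherwise. By Theorem 7(2) and the bound on the coefficients of $\pi$, the approximate gains distinguish these cases. ∎

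An algorithm *solves (P$_C$) to accuracy $\eta$* if it returns feasible gains $w$ and a number $\lambda$ with $\lambda^*-\eta\le\lambda\le\lambda_2(L_w)$. It *solves (S) to accuracy $\epsilon$* if it returns an $\epsilon$-solution or correctly reports that $S=\emptyset$.

**Corollary 9.** *Let $a\ge2$. Problem (P$_C$) can be solved to accuracy $\eta$ in time $N^a\operatorname{polylog}(N/\eta)$ if and only if (S) can be solved to accuracy $\epsilon$ in time $\nu^a\operatorname{polylog}(\nu/\epsilon)$.*

**Proof.** Given (S), solve (P$_C$) on the graph of Theorem 7 with $\eta=\epsilon^2N^{-c}$, for a sufficiently large constant $c$. If $\lambda<\lambda_0-\eta$, then $\lambda^*<\lambda_0$ and $S$ is empty. Otherwise $\pi(w)$ is an $\epsilon$-solution.

Conversely, $\lambda^*\ge\lambda$ holds exactly when $X=L_w-\lambda(I-J/N)\succeq0$ for some feasible port gains. For $\lambda\ge0$, the sum of $\operatorname{tr}X$ and all port gains is at most $3N$. If $\lambda$ has $O(\log(N/\eta))$ digits, adding a slack and scaling gives a system (S) with $n=N$ and $s=O(N^2\log(N/\eta))$. From an $\epsilon$-solution, clipping and renormalizing the port gains yields a feasible $w$ with $\lambda_2(L_w)\ge\lambda-N^{O(1)}\epsilon$. Bisection over $\lambda\in[0,4]$ completes the proof. ∎

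In particular, a high-accuracy port gain algorithm with running time nearly linear in $|\mathcal E|$ would solve every system (S) in time nearly linear in $n^2+s$. The case $n=1$ includes all bounded sparse linear programs.

### 5.2 Decomposition into Local Problems

The distributed reformulation of Zhang et al. (2018) gives every station a matrix inequality of order $N$. No reformulation by matrix inequalities that reproduces the set of optimal gains can do much better, however many auxiliary variables it uses.

**Corollary 10.** *For every $n\ge2$, there is a network with $O(n\log n)$ nodes whose set of optimal gains is not a linear image of any set defined by finitely many linear matrix inequalities of order less than $n$.*

**Proof.** Apply Theorem 7 to $S=\{X\in\mathcal S_+^n:\operatorname{tr}X=1\}$. A description of the optimal gains of the stated kind gives one of $S$. Multiply its constant terms by a new variable $t\ge0$. Points with $t=0$ are recession directions, and they map to zero because $S$ is bounded. We obtain $\mathcal S^n_+$ as a linear image of a set defined by finitely many inequalities of order less than $n$. This is impossible by Averkov (2019, Corollary 6). ∎

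### 5.3 Projected Dynamics

We recall the relaxation of Zhang et al. (2018), in their notation. The state $\mathbf x$ collects the port gains, scalars $\mu^{(i)}$ and symmetric matrices $Z^{(i)}$. With $\mathcal N(i)$ the neighbours of node $i$, put
$$X^{(i)}=-\mu^{(i)}J-\sum_{k\in\mathcal E(i)}w_k^{(i)}E_k+\sum_{j\in\mathcal N(i)}(Z^{(i)}-Z^{(j)}),\qquad f(\mathbf x)=\sum_i\varepsilon\ln\operatorname{tr}e^{X^{(i)}/\varepsilon}.$$
The $i$-th summand lies between $\lambda_{\max}(X^{(i)})$ and $\lambda_{\max}(X^{(i)})+\varepsilon\ln N$.

Let $\mathcal K$ be the set of states with nonnegative port gains, and write the budgets as $A\mathbf x=b$. With $\Pi_{\mathcal K}$ the projection onto the tangent cone, the flow is
$$\dot{\mathbf x}=\Pi_{\mathcal K}\big(\mathbf x,-\nabla f(\mathbf x)-A^Tv-A^T(A\mathbf x-b)\big),\qquad\dot v=A\mathbf x-b. \tag{5}$$
The relaxation loses at most $\varepsilon N\ln N$ in value. The next result shows how little such a guarantee can say about the gains themselves.

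**Corollary 11.** *There is a constant $c$ such that, for every $n\ge2$, some network with $N=O(n\log n)$ nodes has the following properties.*

*(a) There are balanced gains $\bar w$ with $\lambda_2(L_{\bar w})\ge\lambda^*-4\cdot2^{-2^n}$ whose distance from the optimal set is at least $N^{-c}$.*

*(b) For every $\varepsilon>0$, the flow (5) has a trajectory that starts with the gains $\bar w$ and keeps its gains at distance at least $N^{-c}/2$ from the optimal set for all*
$$0\le t\le\frac{N^{-2c}}{16\beta},\qquad\beta=\varepsilon N\ln N+4\cdot2^{-2^n}.$$

**Proof.** (a) We use a normalized form of an example of Sturm (2000). Index $X\succeq0$ by $0,\dots,n$, and require
$$\operatorname{tr}X=1,\qquad X_{jj}=X_{0,j+1}\quad(1\le j<n),\qquad X_{nn}=0.$$
A zero diagonal entry forces a zero row. By downward induction, the only solution is $e_0e_0^T$.

Put $y_0=1$ and $y_j=2^{-2^{j-1}}$ for $j\ge1$. Then $yy^T/\|y\|^2$ is a $2^{-2^n}$-candidate, and its $(0,1)$ entry is at least $3/8$. Theorem 7(4) gives $\bar w$. Theorem 7(2) and the bound on the coefficients of $\pi$ give the distance.

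(b) We have $\sum_iX^{(i)}=-\sum_i\mu^{(i)}J-L_w$. Hence every feasible state satisfies $f\ge-\lambda_2(L_w)\ge-\lambda^*$, and the infimum $f^*$ is finite. The constraints are affine and $f$ is finite and convex. So there is a multiplier $v^*$ with
$$f(\mathbf x)+v^{*T}(A\mathbf x-b)\ge f^*\qquad\text{for all }\mathbf x\in\mathcal K$$
(Rockafellar, 1970, Theorem 28.2).

Define $\mathbf x_0$ by taking $w_k^{(i)}=\bar w_k/2$ and $\mu^{(i)}=1$, and choosing the $Z^{(i)}$ so that all $X^{(i)}$ are equal. This is possible because the unweighted Laplacian has range $\mathbf 1^\perp$. Then
$$f(\mathbf x_0)\le-\lambda_2(L_{\bar w})+\varepsilon N\ln N\le f^*+\beta.$$

Start the flow at $(\mathbf x_0,v^*)$. Projection onto the tangent cone does not increase the inner product with $\mathbf x-\mathbf x_0$. By convexity, for almost all $t$,
$$\frac12\frac d{dt}\big(\|\mathbf x-\mathbf x_0\|^2+\|v-v^*\|^2\big)\le f(\mathbf x_0)-f(\mathbf x)-v^{*T}(A\mathbf x-b)\le\beta.$$
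Therefore $\|w(t)-\bar w\|^2\le2\|\mathbf x(t)-\mathbf x_0\|^2\le4\beta t$, and the claim follows from (a). ∎

## 6. Conclusion

Every nonempty bounded rational SDP solution set is a linear image of the optimal gains of a network of identical base stations, and the network needs only about the square root of the size of the SDP as its number of nodes. The same holds for the absolute algebraic connectivity and the fastest mixing Markov chain. On general graphs, the Laplacian structure therefore gives no asymptotic advantage for exact or high-accuracy computation, and a nearly optimal value does not imply nearly optimal gains.

These are worst-case asymptotic statements. The networks are dense, and the constant $|B|$, which we have not optimized, is very large. The results do not rule out fast methods of moderate accuracy, and they give no lower bound on message length. Whether networks of bounded degree are also universal remains open.

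## References

Averkov, G. (2019). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 128–151. Numbering as in arXiv:1806.08656.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Bilu, Y., & Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 495–519.

Boyd, S., Diaconis, P., Parrilo, P., & Xiao, L. (2009). Fastest mixing Markov chain on graphs with symmetries. *SIAM J. Optim.*, 20, 792–819.

Boyd, S., Diaconis, P., & Xiao, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Review*, 46, 667–689.

De Loera, J. A., & Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17, 806–821.

Ding, M., Kyng, R., & Zhang, P. (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587.

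Fiedler, M. (1990). Absolute algebraic connectivity of trees. *Linear Multilinear Algebra*, 26, 85–106.

Gabizon, A., Williamson, Z. J., & Ciobotaru, O. (2019). PLONK: Permutations over Lagrange-bases for oecumenical noninteractive arguments of knowledge. IACR ePrint 2019/953.

Göring, F., Helmberg, C., & Wappler, M. (2008). Embedded in the shadow of the separator. *SIAM J. Optim.*, 19, 472–501.

Itai, A. (1978). Two-commodity flow. *J. ACM*, 25, 596–611.

Kempton, L., Herrmann, G., & di Bernardo, M. (2015). Self-organization of weighted networks for optimal synchronizability. arXiv:1505.07279.

Kotlov, A., Lovász, L., & Vempala, S. (1997). The Colin de Verdière number and sphere representations of a graph. *Combinatorica*, 17, 483–521.

Mosk-Aoyama, D. (2008). Maximum algebraic connectivity augmentation is NP-hard. *Oper. Res. Lett.*, 36, 677–679.

Polishchuk, A., & Spielman, D. A. (1994). Nearly-linear size holographic proofs. In *Proc. 26th ACM STOC*, 194–203.

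Porkolab, L., & Khachiyan, L. (1997). On the complexity of semidefinite programs. *J. Global Optim.*, 10, 351–365.

Průša, D., & Werner, T. (2015). Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.*, 37, 898–904.

Ramana, M. V. (1997). An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.*, 77, 129–162.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Simonetto, A., Keviczky, T., & Babuška, R. (2013). Constrained distributed algebraic connectivity maximization in robotic networks. *Automatica*, 49, 1348–1357.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10, 1228–1248.

Sun, J., Boyd, S., Xiao, L., & Diaconis, P. (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48, 681–699.

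Tarasov, S. P., & Vyalyi, M. N. (2008). Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 156, 2070–2078.

Waksman, A. (1968). A permutation network. *J. ACM*, 15, 159–163.

Zhang, H., Wei, J., Yi, P., & Hu, X. (2018). Projected primal-dual gradient flow of augmented Lagrangian with application to distributed maximization of the algebraic connectivity of a network. *Automatica*, 98, 34–41. arXiv:1701.07475.
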